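# A Diffusion Approximation Theory of Momentum SGD along Connected Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a stochastic objective has a continuous symmetry, as in rank-$r$ PCA, its optima form orbits, and every stochastic gradient is orthogonal to them. We determine how Momentum SGD (MSGD) nevertheless moves along such an orbit. Let $\gamma=\eta/(1-\mu)$ be the equivalent step size. The iterate rotates rigidly over $\gamma^{-2}$ iterations, and performs a Brownian motion on the symmetry group over $\gamma^{-3}$ iterations. We compute the angular velocity and the covariance, and prove a weak error bound of order $\sqrt\gamma$. Under step size annealing we obtain an exact criterion for convergence of the iterate: $\sum\eta_k^2<\infty$ if the rotation is present, and $\sum\eta_k^3<\infty$ if only the Brownian motion is. We also show that momentum can slow both motions at no cost in the limiting excess loss.

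## 1 Introduction

Many nonconvex problems in machine learning have a continuous symmetry. In rank-$r$ PCA or low-rank matrix factorization, for example, no sample can distinguish a matrix $V$ from $VR^\top$ with $R$ orthogonal. Such problems are commonly solved by MSGD,
$$x_{k+1}=x_k-\eta_k\nabla f(x_k,\xi_k)+\mu(x_k-x_{k-1}),\qquad x_{-1}=x_0,\tag{1.1}$$
with step sizes $\eta_k>0$ and momentum $\mu\in[0,1)$. The case $\mu=0$ is Vanilla SGD (VSGD).

Liu, Chen, Zhou and Zhao (2018) developed diffusion approximations of (1.1) for isolated optima. There, MSGD behaves like VSGD with the equivalent step size $\gamma=\eta/(1-\mu)$. They remark that in rank-$r$ PCA the iterate can wander among connected optima, and suggest measuring the error by principal angles, which do not see this wandering. We study the motion that principal angles discard.

> ***How does MSGD move among equivalent optima, and how much annealing does it take to stop it?***

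No stochastic gradient has a component along the orbit. Accordingly, the Brownian term vanishes in the existing theory of SGD on manifolds of optima, which covers $O(\gamma^{-2})$ iterations. However, the noise drives small loops in the normal directions, and a loop shifts the iterate along the orbit in proportion to the area it encloses. By following these areas for $\gamma^{-3}$ iterations, we obtain three findings.

- *The iterate rotates and diffuses.* The mean area produces a rigid rotation over $\gamma^{-2}$ iterations. The fluctuation of the area produces a Brownian motion on the group over $\gamma^{-3}$ iterations.
- *Annealing has two sharp thresholds.* With $\eta_k\propto k^{-a}$, the iterate converges exactly when $a>1/2$ if it rotates, and exactly when $a>1/3$ if it only diffuses. For noise that is nondegenerate in the normal directions, the only other possibility is that the symmetry forbids wandering altogether.
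- *Momentum slows the wandering.* Its effect enters through $\eta/(1-\mu)^2$, a parameter on which the limiting excess loss does not depend.

Section 2 gives the setting. Sections 3 and 4 analyze the rotation and the diffusion. Section 5 treats rank-$r$ streaming PCA, and Section 6 discusses related work. Complete proofs are in the Appendix.

## 2 Momentum SGD with Connected Optima

We minimize $\mathcal F(x)=\mathbb Ef(x,\xi)$ over $\mathbb R^d$ with i.i.d. samples $\xi_k$, and write $g=\nabla_xf$. Let $G\subset O(d)$ be a closed subgroup of positive dimension, with Lie algebra $\mathfrak g$.

**Assumption 2.1.**

- *Symmetry:* $f(\cdot,\xi)$ is $C^1$, and $f(Rx,\xi)=f(x,\xi)$ for all $R\in G$.
- *Nondegenerate orbit:* $x^*$ is a local minimizer, $Rx^*\ne x^*$ for $R\ne I$, and the kernel of $H=\nabla^2\mathcal F(x^*)$ is exactly $\mathfrak gx^*$.
- *Smoothness:* near $x^*$, the map $g(\cdot,\xi)$ is smooth, and it and each of its derivatives are bounded uniformly in $\xi$.

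Differentiating the symmetry gives
$$\langle Tx,g(x,\xi)\rangle=0\qquad(T\in\mathfrak g).\tag{2.1}$$
Thus the noise $\zeta=g(x^*,\xi)$ lies in the normal space $N=(\mathfrak gx^*)^\perp$. We use coordinates in an orthonormal basis $(n_i)$ of $N$ with $Hn_i=a_in_i$, and put $\Sigma_{ij}=\mathbb E\zeta_i\zeta_j$.

Choose a basis $(T_l)$ of $\mathfrak g$ such that the vectors $T_lx^*$ are orthonormal. The antisymmetric form
$$C(u,v)=\sum_l\langle T_lu,v\rangle\,T_l\in\mathfrak g,\qquad C_{ij}=C(n_i,n_j),\tag{2.2}$$
converts areas in $N$ into rotations. The hyperparameters enter through
$$\gamma=\frac\eta{1-\mu},\qquad m=\frac{\eta}{(1-\mu)^2},\qquad \kappa_{ij}=a_i+a_j+\frac m2(a_i-a_j)^2 .$$
We call $m$ the inertia, and let $\gamma\to0$ with $m\le\bar m$ for a fixed $\bar m$. This includes fixed $\mu$, where $m\to0$, as well as $1-\mu\asymp\sqrt\eta$.

## 3 Analyzing the Rotation by ODE

Define the angular velocity
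$$\Omega_m=\sum_{i,j}\frac{a_j\Sigma_{ij}}{\kappa_{ij}}\,C_{ij}.\tag{3.1}$$

**Theorem 3.1.** *Suppose Assumption 2.1 holds, the step size is constant, $m\le\bar m$ and $|x_0-x^*|\le\sqrt\gamma$. If $\gamma\to0$ and $n\gamma^3\to0$, then*
$$\max_{k\le n}\big|x_k-\exp(k\gamma^2\Omega_m)\,x^*\big|\to0\quad\text{in probability.}$$

*Proof Sketch.* We split the state into a phase in $G$ and a normal part of size $\sqrt\gamma$. After a small correction, the increments of the phase have conditional mean $\gamma^2\Omega_m$ and variance of order $\gamma^3$, up to errors of order $\gamma^3$. A martingale inequality finishes the proof. See Appendices A and B.

So the phase follows the ODE $\dot R=R\,\Omega_m$, through an unbounded number of revolutions. By antisymmetry, $\Omega_m=\sum_{i<j}(a_j-a_i)\Sigma_{ij}C_{ij}/\kappa_{ij}$. This vanishes whenever $\Sigma$ commutes with $H$. The ODE then predicts no motion, and we must pass to a longer time scale.

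## 4 Analyzing the Wandering by SDE

Let $(e,w)$ be a centered Gaussian vector in $N\times N$, independent of $\zeta$, with
$$\mathbb Ee_ie_j=\frac{\Sigma_{ij}}{\kappa_{ij}},\qquad \mathbb Ee_iw_j=\frac{m(a_i-a_j)}2\frac{\Sigma_{ij}}{\kappa_{ij}},\qquad \mathbb Ew_iw_j=\frac{m(a_i+a_j)}2\frac{\Sigma_{ij}}{\kappa_{ij}}.\tag{4.1}$$
For $m>0$ this is the stationary law of the Ornstein–Uhlenbeck (O-U) process
$$de=m^{-1}w\,dt,\qquad dw=-(m^{-1}w+He)\,dt+\Sigma^{1/2}dW,$$
in which $e$ plays the role of the normalized error. Define
$$L_m=\sum_{i,j}\frac{\big(2a_ie_i+(a_i-a_j)w_i\big)\zeta_j}{\kappa_{ij}}\,C_{ij},\qquad D_m=\mathbb E[L_m\otimes L_m].\tag{4.2}$$

### 4.1 Dynamics with a Constant Step Size

**Theorem 4.1.** *Suppose Assumption 2.1 holds, the step size is constant, $m\le\bar m$ and $|x_0-x^*|\le\sqrt\gamma$. For small $\gamma$ there is a deterministic $\omega=\gamma^2\Omega_m+O(\gamma^3)$ in $\mathfrak g$ with the following properties. Let $B$ be a Brownian motion in $\mathfrak g$ with covariance $D_m$, and let $Z$ solve the Stratonovich equation*
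$$dZ=Z\,(\gamma^{-3}\omega\,dt+\circ\,dB),\qquad Z(0)=I.\tag{4.3}$$

*(i) Fix $T$, $l$ and $F\in C_b^4((\mathbb R^d)^l)$. Uniformly over $k_1,\dots,k_l\le T\gamma^{-3}$,*
$$\mathbb EF(x_{k_1},\dots,x_{k_l})=\mathbb EF\big(Z(k_1\gamma^3)x^*,\dots,Z(k_l\gamma^3)x^*\big)+O(\sqrt\gamma).$$

*(ii) If $m$ and $\gamma^{-3}\omega$ converge as $\gamma\to0$, then $x_{\lfloor t/\gamma^3\rfloor}\Rightarrow Z(t)x^*$ in the Skorokhod space, where $Z$ has the limiting coefficients. This hypothesis holds whenever $\mu$ is fixed and $\Omega_0=0$.*

*Proof Sketch.* The drift of the phase is now needed to accuracy $o(\gamma^3)$ per step. We construct a quartic corrector that makes it constant to this accuracy, uniformly in $\mu$. A second corrector makes the covariance constant. We then compare with (4.3) one step at a time. The possibly large drift in (4.3) is harmless, because translations of $G$ preserve the derivative bounds of test functions. See Appendices A and C.

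Suppose $\Sigma$ commutes with $H$, and choose $(n_i)$ to diagonalize both. By (4.1), the variance of $2a_ie_i+(a_i-a_j)w_i$ is $\Sigma_{ii}\big(2a_i+\frac m2(a_i-a_j)^2\big)$. Symmetrizing in $i,j$ gives
$$D_m=\sum_{i,j}\frac{\Sigma_{ii}\Sigma_{jj}}{a_i+a_j+\frac m2(a_i-a_j)^2}\;C_{ij}\otimes C_{ij}.\tag{4.4}$$
*In this case, at a given equivalent step size, momentum can only decrease the diffusion along the optima.* Every term with $a_i\ne a_j$ tends to zero as $m$ grows, and so does $\Omega_m$ for any $\Sigma$.

By contrast, the limiting excess loss $\frac\gamma2\mathbb E\langle e,He\rangle=\frac\gamma4\operatorname{tr}\Sigma$ does not depend on $m$. For $m\le1/(2a_{\min})$, the O-U process also relaxes at least as fast as that of VSGD, since the roots of $mz^2+z+a_i$ have real part at most $-a_{\min}$.

### 4.2 Dynamics with Step Size Annealing

Now fix $\mu$, and let $\eta_k$ be any nonincreasing sequence tending to zero. Put
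$$\gamma_k=\frac{\eta_k}{1-\mu},\qquad \Gamma_k=\sum_{j<k}\gamma_j^2,\qquad \mathcal E=\{\operatorname{dist}(x_k,Gx^*)\to0\}.$$
For $\eta_k\propto(k+k_0)^{-a}$ with $0<a\le1$, the probability of $\mathcal E$ is arbitrarily close to one when $k_0$ is large and $x_0$ is near the orbit (Appendix A.2).

**Theorem 4.2.** *Under Assumption 2.1, for any $x_0$, the following hold almost surely on $\mathcal E$.*

*(i) If $\sum\eta_k^3<\infty$, there is a random $W\in G$ with $x_k-W\exp(\Gamma_k\Omega_0)x^*\to0$.*

*(ii) If $\Omega_0\ne0$, then $x_k$ converges if and only if $\sum\eta_k^2<\infty$.*

*(iii) If $\Omega_0=0$ and $D_0\ne0$, then $x_k$ converges if and only if $\sum\eta_k^3<\infty$.*

*(iv) If $\sum\eta_k^3=\infty$ and the range of $D_0$ generates the Lie algebra $\mathfrak g$, then the limit points of $(x_k)$ fill a connected component of $Gx^*$.*

*Proof Sketch.* Part (i) is martingale convergence. For the rest, we apply the comparison behind Theorem 4.1 on late blocks of iterations and use Lévy's upward theorem. See Appendix C.

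One might expect further regimes with $\sum\eta_k^4$, $\sum\eta_k^5$, and so on. With nondegenerate noise there are none.

**Proposition 4.3.** *If $\Sigma$ is positive definite on $N$, then the range of $D_0$ is the span of the $C_{ij}$. If all $C_{ij}$ vanish, then every run of (1.1) stays in a linear subspace that meets $Gx^*$ in finitely many points.*

The condition $C_{ij}\equiv0$ says that the action of $G$ is *polar* in the sense of Dadok (1985). Independent rotations of coordinate planes are an example.

## 5 Example: Rank-$r$ Streaming PCA

Let $X\in\mathbb R^d$ be bounded, and choose coordinates in which $\mathbb EXX^\top=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with nonincreasing entries. Assume $2\le r<d$ and $\lambda_r>\lambda_{r+1}$. The rank-$r$ version of the Hebbian algorithm in Liu et al. (2018) is Oja's subspace rule (Oja, 1989) with momentum:
$$V_{k+1}=V_k+\eta_k(I-V_kV_k^\top)X^{(k)}X^{(k)\top}V_k+\mu(V_k-V_{k-1}).\tag{5.1}$$
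Here $O(r)$ acts on $\mathbb R^{d\times r}$ by $V\mapsto VR^\top$, and $V^*=\binom{I}{0}$. For $i,j\le r<\alpha$, put $c_{\alpha ij}=\mathbb E[X_\alpha^2X_iX_j]$. We call $X$ *sign-symmetric* if changing the sign of any coordinate preserves its law.

The update in (5.1) is not a gradient, but our proofs cover it.

**Corollary 5.1.** *For fixed $\mu$, Theorems 3.1, 4.1 and 4.2 hold for (5.1), with*
$$(\Omega_0)_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\sum_{\alpha>r}\frac{\lambda_\alpha\,c_{\alpha ij}}{\lambda_i+\lambda_j-2\lambda_\alpha}.\tag{5.2}$$
*If $X$ is sign-symmetric, then $\omega=0$ and $V_{\lfloor t/\gamma^3\rfloor}\Rightarrow V^*Z(t)^\top$, where $dZ=Z\circ dB$. The entries $B_{ij}$, $i<j$, of the skew matrix $B$ are independent Brownian motions with variance rates*
$$\frac12\sum_{\alpha>r}\frac{c_{\alpha ii}\,c_{\alpha jj}}{\lambda_i+\lambda_j-2\lambda_\alpha}.\tag{5.3}$$
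*For MSGD on $f(V,X)=\frac12|X-VV^\top X|^2$ with sign-symmetric data, the same limit holds at any fixed inertia $m$, with $\frac m2(\lambda_i-\lambda_j)^2$ added to the denominators in (5.3).*

Take $\eta_k\propto(k+k_0)^{-a}$ and sign-symmetric data for which the rates (5.3) are positive. On $\mathcal E$ the learned subspace converges, but *the learned basis converges only for $a>1/3$*. For $a\le1/3$, it returns arbitrarily close to every orthonormal basis of that subspace with a given orientation.

Without sign symmetry, the threshold can be $1/2$. For independent uniform signs $s_1,s_2,s_3$, let $X=(3s_1,\,2s_2,\,s_3(1+s_1s_2)/\sqrt2)$ and $r=2$. Then $\lambda=(9,4,1)$, $c_{312}=6$ and $(\Omega_0)_{12}=30/143$. For $1/3<a\le1/2$, the basis turns forever, through the angle $\frac{30}{143}\Gamma_k$ plus a convergent term.

## 6 Discussions

• **Related Literature.** Li, Wang and Arora (2022), building on Katzenberger (1991), describe VSGD on a manifold of optima for $O(\gamma^{-2})$ iterations. Wang et al. (2024) prove that MSGD has the same limit in regimes with $m\to0$. Cowsik, Can and Glorioso (2022) derive the drift for heavier momentum, and the $\kappa_{ij}$ are the eigenvalues of an operator in their formula. Thus (3.1) is the known drift, specialized to an orbit. What is new in Theorem 3.1 is the horizon.

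Pashakhanloo and Koulakov (2023) found diffusion constants of order $\eta^3$ for two-layer networks by a formal expansion. Pashakhanloo (2025) did so for further models, including Oja's rule. The exponent $3$ is theirs. To our knowledge, Theorem 4.1 is the first limit theorem on this scale, and its dependence on momentum, Theorem 4.2 and Proposition 4.3 are new.

| | Iterations | Limit theorem | Momentum | Convergence criterion |
|---|---|---|---|---|
| This paper | $\gamma^{-3}$ | yes | yes | yes |
| Li et al. (2022) | $\gamma^{-2}$ | yes | no | no |
| Wang et al. (2024) | $\gamma^{-2}$ | yes | yes | no |
| Pashakhanloo and Koulakov (2023) | $\gamma^{-3}$ | no | no | no |

General theorems on convergence to a single non-isolated optimum (Tadić, 2015; Dereich and Kassing, 2021) give sufficient conditions, which require at least square-summable steps when the noise persists. Analyses of rank-$r$ streaming PCA (Chen et al., 2018; Pham et al., 2026; Xu and Li, 2026) control the subspace, or the basis after alignment.

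• **Borrowed Ideas.** That vibrations produce rotations without angular momentum is classical in mechanics (Guichardet, 1984). Our correctors follow the perturbed test function method (Kushner, 1984). The auxiliary sequence $z_k$ below is standard for momentum methods; see Wang et al. (2024).

• **Scope.** The results concern one nondegenerate orbit, bounded noise and bounded inertia. We report no numerical experiments.

## Appendix A: A Normal Form for the Phase

Let $h=\mathbb Eg(\cdot,\xi)$ and $H=Dh(x^*)$. Besides smoothness and the trivial stabilizer of $x^*$, the three theorems use only the following properties.

- **(P1)** $g(Rx,\xi)=Rg(x,\xi)$ for $R\in G$, and $h(x^*)=0$.
- **(P2)** $H$ is diagonalizable, its kernel is $\mathfrak gx^*$, and its other eigenvalues are positive. Let $N$ be its range, and define the linear map $\theta:\mathbb R^d\to\mathfrak g$ by $\theta(Tx^*)=T$ and $\theta|_N=0$.
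- **(P3)** There are an $H$-invariant subspace $N_0\subset N$ containing $\zeta$ and a bilinear map $C:N_0\times N_0\to\mathfrak g$ such that, for $e\in N_0$,
$$\theta g(x^*+e,\xi)=-C(e,\zeta)+O(|e|^2),\qquad \theta h(x^*+e)=-C(e,He)+O(|e|^3).$$

Under Assumption 2.1, (2.1) gives $\theta g(x^*+e,\xi)=-C(e,g(x^*+e,\xi))$. So (P3) holds with $N_0=N$ and the form (2.2).

For fixed $\mu$ we also allow $C$ not to be antisymmetric. In that case (3.1) uses $C$, and (4.2) uses its antisymmetric part. The indices always run over an eigenbasis of $N_0$.

Implied constants depend on the problem and on $\bar m$, and on $\mu$ only in statements about fixed $\mu$. We write $\varepsilon=1-\mu$, so that $m\varepsilon=\gamma$. The symbol $\mathbb E_k$ denotes expectation given $\xi_0,\dots,\xi_{k-1}$.

### A.1 Coordinates

Put $\tilde w_k=\mu(x_k-x_{k-1})/\varepsilon$ and $z_k=x_k+\tilde w_k$. Then (1.1) reads
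$$z_{k+1}=z_k-\gamma_kg(x_k,\xi_k),\qquad \tilde w_{k+1}=\mu\big(\tilde w_k-\gamma_kg(x_k,\xi_k)\big).$$
By the inverse function theorem, compactness of $G$ and triviality of the stabilizer, the map $(R,u)\mapsto R(x^*+u)$, for small $u\in N$, is a diffeomorphism onto a neighborhood of the orbit. Write
$$z_k=R_k(x^*+u_k),\qquad w_k=R_k^{-1}\tilde w_k,\qquad y_k=(u_k,w_k),\qquad e_k=u_k-w_k.$$
Then $x_k=R_k(x^*+e_k)$.

For small $v$, define $\Phi(v)\in\mathfrak g$ and $U(v)\in N$ by $x^*+v=\exp(\Phi(v))(x^*+U(v))$. With $\hat g=g(x^*+e,\xi)$, one step is
$$R'=R\exp(\gamma\phi),\qquad \gamma\phi=\Phi(u-\gamma\hat g),\qquad u'=U(u-\gamma\hat g),\qquad w'=\mu\exp(-\gamma\phi)(w-\gamma\hat g).$$

Let $\pi$ be the projection onto $N$ along $\mathfrak gx^*$. The maps $\Phi-\theta$ and $U-\pi$ vanish on $N$ and have zero derivative at $0$. Hence each has the form $K(v)\theta v$, with $K$ smooth and $K(0)=0$. For $v=u-\gamma\hat g$ we have $\theta v=-\gamma\theta\hat g$. Moreover $\theta\hat g=O(|y|)$ because $\theta\zeta=0$, and $\mathbb E\theta\hat g=O(|y|^2)$ because $\theta H=0$. Therefore
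$$y'=Ay+\gamma b,\qquad A(u,w)=\big(u-\gamma He,\ \mu(w-\gamma He)\big),$$
where $b$ and $\phi$ are smooth in $(y,\gamma)$, with bounds uniform in $\xi$ and $\mu$. With $\beta=(\zeta,\mu\zeta)$ and $q(y)=-\frac12\theta D^2h(x^*)[e,e]$, they satisfy
$$b=-\beta+O(|y|),\qquad \mathbb Eb=O(|y|^2+\gamma|y|),\tag{A.1}$$
$$\phi=-\theta Dg(x^*,\xi)e+O(|y|^2+\gamma|y|),\qquad \mathbb E\phi=q(y)+O(|y|^3+\gamma|y|).\tag{A.2}$$
From now on $s=|y|+\sqrt\gamma$, and $s_k=|y_k|+\sqrt{\gamma_k}$.

### A.2 Stability

**Lemma A.1.** *For small $\gamma$ there is a quadratic form $\mathcal V\asymp|y|^2$ with $\mathcal V(Ay)\le(1-c\gamma)\mathcal V(y)$. For fixed $\mu$, it is nondecreasing in $\gamma$.*

*Proof.* Work in an eigenbasis of $H$. For an eigenvalue $a>0$ with $\gamma a\le\frac12$, put $v=w-\gamma ae$. Then $A$ maps $(u,w,e)$ to $((1-\gamma a)u+\gamma aw,\ \mu v,\ e+\varepsilon v)$. The quantity $mae^2+w^2$ changes by
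$$-\varepsilon(1+\mu-\gamma a)v^2-(\gamma ae)^2\le-\varepsilon w^2/4 .$$
By convexity, the change in $u^2$ is at most $\gamma a(w^2-u^2)$. Since $\bar m\varepsilon\ge\gamma$, the form $u^2+8\bar ma(mae^2+w^2)$ decreases by at least $\gamma a(u^2+w^2)$.

For $a=0$ only $w$ is present, and $w^2$ contracts by the factor $\mu^2\le1-\gamma/\bar m$. Sum these forms over the basis. ∎

Fix an integer $p\ge1$. Taylor's formula at $Ay$ gives
$$\mathbb E\mathcal V(y')^p\le\mathcal V(Ay)^p+O\big(\gamma|y|^{2p-1}|\mathbb Eb|+\gamma^2(|y|+\gamma)^{2p-2}\big).$$
By (A.1) and Young's inequality, there is $\rho>0$ such that, for $|y|\le\rho$ and small $\gamma$,
$$\mathbb E\mathcal V(y')^p\le(1-c'\gamma)\mathcal V(y)^p+O(\gamma^{p+1}).\tag{A.3}$$
We fix one $\rho$ for the finitely many values of $p$ that we use.

Start at a time $n$ with $\gamma_n$ small and $|y_n|\le\rho$. Let $\tau$ be the first $k\ge n$ with $|y_k|>\rho$. For nonincreasing step sizes, iterating and summing (A.3) give
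$$\mathbb E_n[s_k^{2p};\,k\le\tau]\lesssim s_n^{2p},\tag{A.4}$$
$$\mathbb E_n|y_{n'\wedge\tau}|^{2p}+\mathbb E_n\sum_{k=n}^{n'\wedge\tau-1}\gamma_ks_k^{2p}\lesssim|y_n|^{2p}+\sum_{k=n}^{n'-1}\gamma_k^{p+1}.\tag{A.5}$$
These remain true for any smaller $\rho$. By Markov's inequality, (A.5) bounds $\mathbb P_n(\tau\le n')$.

If $\sum\gamma_k^{p+1}<\infty=\sum\gamma_k$, then (A.3) and supermartingale convergence give $y_k\to0$ on $\{\tau=\infty\}$. This proves the claim about $\mathbb P(\mathcal E)$ in Section 4.2.

### A.3 The corrector

Let $\mathcal LP=(P\circ A-P)/\gamma$. By Lemma A.1, on homogeneous polynomials of any fixed positive degree, the inverse
$$\mathcal L^{-1}P=-\gamma\sum_{j\ge0}P\circ A^j$$
is bounded uniformly in $\gamma$ and $\mu$. Put
$$P_2=-\mathcal L^{-1}q,\qquad L(y,\xi)=-\theta Dg(x^*,\xi)e-DP_2(Ay)\beta .$$

**Lemma A.2.** *There are a $\mathfrak g$-valued polynomial $P(y)=O(s^2)$ and an element $\omega=\gamma^2\,\mathbb EP_2(\beta)+O(\gamma^3)$ of $\mathfrak g$ such that*
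$$\Delta=\log\big(\exp(-P(y))\exp(\gamma\phi)\exp(P(y'))\big)$$
*satisfies*
$$\Delta=\gamma L(y,\xi)+O(\gamma s^2),\qquad\mathbb E\Delta=\omega+O(\gamma s^5).\tag{A.6}$$
*For fixed $\mu$, both $\omega$ and the coefficients of $P$ are analytic in $\gamma$ at $0$.*

*If an orthogonal map $J$ fixes $x^*$, normalizes $G$, and makes $Jg(J^{-1}\cdot,\xi)$ equal in law to $g(\cdot,\xi)$, then $J\omega J^{-1}=\omega$.*

*Proof.* Freeze $A$ and $\mathcal L^{-1}$, and replace the argument $\gamma$ of $b$ and $\phi$ by a free variable $t$. Give $y$ weight 1 and $t$ weight 2. We seek a polynomial $S(y,t)$ consisting of five homogeneous blocks, of types
$$y^2,\quad y^3,\quad ty,\quad y^4,\quad ty^2.\tag{A.7}$$
Given $S$, set $P=\mathcal L^{-1}S$, with $\mathcal L^{-1}$ acting in $y$, and
$$\chi=S+\int_0^1D_yP(Ay+\sigma tb,\,t)\,b\,d\sigma,\qquad \mathcal M(y,t)=\mathbb E\big[t^{-1}\mathcal B(P,t\phi,t\chi)\big].$$
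Here $\mathcal B(X_1,X_2,X_3)=\log(\exp(-X_1)\exp(X_2)\exp(X_1+X_3))$. At $t=\gamma$ we have $\gamma\chi=P(y')-P(y)$, so $\mathbb E\Delta=\gamma\mathcal M(y,\gamma)$. Since $\mathcal B(X_1,0,0)=0$, the function $\mathcal M$ is smooth. Its derivatives are uniformly bounded when the coefficients of $S$ are.

Add to $S$ a block $S_0$ of type $t^ly^j$ and weight $\nu=j+2l$. We determine the effect on the Taylor series of $\mathcal M$.

First, $\mathbb E\chi$ changes by three terms:

- $S_0$ itself;
- $D_y(\mathcal L^{-1}S_0)(Ay)\,\mathbb Eb$, which has weight at least $\nu+1$ by (A.1);
- a remainder of weight at least $\nu$ that is divisible by $t^{l+1}$.

Second, every term in the series of $\mathcal B-X_2-X_3$ has at least two factors, one of which is $X_2$ or $X_3$. Now $P$ has weight at least 2, while $t\phi$ and $t\chi$ have weight at least 3. The changes in $P$ and $t\chi$ have weights at least $\nu$ and $\nu+1$. After division by $t$, these terms therefore change only in weights at least $\nu+1$.

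Consequently, in the order (A.7), each block of $\mathcal M$ equals the same block of $S$ plus a polynomial function of the earlier blocks. So there is a unique $S$ that annihilates all five blocks of $\mathcal M$, and its coefficients are bounded. By (A.2), its first block is $-q$, and $\mathcal M$ has no terms of weight below 2. Only pure powers of $t$ remain up to weight 4:
$$\mathcal M=t\,\mathbb EP_2(\beta)+t^2\Omega'+O\big((|y|+\sqrt t)^5\big),\qquad \Omega'=O(1).$$
Set $t=\gamma$ and $\omega=\gamma^2\mathbb EP_2(\beta)+\gamma^3\Omega'$. The weight-one part of $\phi+\chi$ is $L$. This proves (A.6).

All coefficients are polynomials in the entries of $A$ and $\mathcal L^{-1}$. For fixed $\mu$, these entries are rational in $\gamma$ and bounded as $\gamma\downarrow0$, hence analytic at $0$.

Finally, $J$ commutes with $H$ and respects the coordinates of Section A.1. Hence $JS(J^{-1}y,t)J^{-1}$ is another solution, with constant $J\omega J^{-1}$. Uniqueness gives the last claim. ∎

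### A.4 The coefficients

For a quadratic form $Q$, define
$$\langle Q\rangle=-\mathbb E(\mathcal L^{-1}Q)(\beta)=\gamma\sum_{j\ge0}\mathbb EQ(A^j\beta).$$
This linear functional is uniformly bounded and satisfies $\langle\mathcal LQ\rangle=-\mathbb EQ(\beta)$. It depends only on the restriction of $Q$ to the $A$-invariant space $N_0\times N_0$. Let $Q_L(y)=\mathbb E[L(y,\xi)\otimes L(y,\xi)]$.

**Lemma A.3.** *We have $\mathbb EP_2(\beta)=\Omega_m+O(\gamma)$ and $\langle Q_L\rangle=D_m+O(\gamma)$.*

*Proof.* Work on $N_0\times N_0$, and let $\equiv$ denote equality up to coefficients of size $O(\gamma)$. For given $i,j$, put
$$\sigma=a_i+a_j,\qquad\delta=a_i-a_j,\qquad M_\pm=e_iw_j\pm e_jw_i.$$
The action of $A$ described in Lemma A.1, together with $m\varepsilon=\gamma$, gives
$$\begin{aligned}
\mathcal L(u_iu_j)&\equiv-\sigma e_ie_j-\tfrac\sigma2M_+-\tfrac\delta2M_-,\\
\mathcal L(mM_-)&\equiv-M_-+m\delta\,e_ie_j,\\
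\mathcal L\big(me_ie_j+\tfrac\gamma{1+\mu}w_iw_j\big)&\equiv M_+,\\
\mathcal L(mw_iw_j)&\equiv-(1+\mu)w_iw_j-m\big(\tfrac\sigma2M_++\tfrac\delta2M_-\big).
\end{aligned}$$
At $y=\beta$ we have $u=\zeta$, $w=\mu\zeta$ and $e=\varepsilon\zeta$. So the four forms on the left have means $\Sigma_{ij}$, $0$, $0$ and $m\Sigma_{ij}$ there, up to $O(\gamma)$. Apply $\langle\cdot\rangle$, and use $m/(1+\mu)\equiv m/2$:
$$\langle M_+\rangle\equiv0,\qquad\langle M_-\rangle\equiv m\delta\langle e_ie_j\rangle,\qquad\langle e_ie_j\rangle\equiv\frac{\Sigma_{ij}}{\kappa_{ij}},\qquad\langle w_iw_j\rangle\equiv\frac{m\sigma\Sigma_{ij}}{2\kappa_{ij}}.$$
These are the moments (4.1). By (P3), $q=\sum C_{ij}a_je_ie_j$. Hence $\mathbb EP_2(\beta)=\langle q\rangle\equiv\Omega_m$.

The first three identities and the boundedness of $\mathcal L^{-1}$ also give
$$-\kappa_{ij}\mathcal L^{-1}(e_ie_j)\equiv\Psi_{ij}:=u_iu_j+\tfrac m2(\sigma e_ie_j-\delta M_-).$$
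The map $A$ changes $u$ and $me$ only by $O(\gamma|y|)$. Therefore $D\Psi_{ij}(Ay)\beta\equiv t_{ij}+t_{ji}$, where $t_{ij}=\big(u_i-\frac m2(a_i-a_j)e_i\big)\zeta_j$. By (P3),
$$L\equiv\sum_{i,j}C_{ij}\Big(e_i\zeta_j-\frac{a_j}{\kappa_{ij}}(t_{ij}+t_{ji})\Big).$$
For antisymmetric $C$ this equals $\sum C_{ij}\big(e_i\zeta_j+(a_i-a_j)t_{ij}/\kappa_{ij}\big)$. Substituting $u=e+w$ gives the expression $L_m$ in (4.2).

A symmetric part $C^{\rm s}$ is allowed only for fixed $\mu$, where $m=O(\gamma)$. It adds $-\sum C^{\rm s}_{ij}w_i\zeta_j$ to $L$, up to $O(\gamma|y|)$. All moments involving $w$ are then $O(\gamma)$, so $\langle Q_L\rangle$ changes by $O(\gamma)$. ∎

Define the corrected phase $\hat R_k=R_k\exp(P(y_k))$, where $P$ is the corrector for $\gamma_k$. For $k<\tau$,
$$x_k=\hat R_kx^*+O(s_k),\qquad\hat R_{k+1}=\hat R_k\exp(\Delta_k)+O(\gamma_k-\gamma_{k+1}).\tag{A.8}$$
Below, $(\Omega,D)$ means $(\Omega_m,D_m)$ for a constant step size and $(\Omega_0,D_0)$ under annealing. Both quantities are Lipschitz in $m$. So in either case, at step $k$,
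$$\omega_k=\gamma_k^2\Omega+O(\gamma_k^3),\qquad\langle Q_L\rangle=D+O(\gamma_k).$$

## Appendix B: Proof of Theorem 3.1

Put $W_k=\hat R_k\exp(-\Gamma_k\Omega)$. For $k<\tau$, (A.8) gives
$$W_{k+1}-W_k=\hat R_k\big(\exp\Delta_k-\exp(\gamma_k^2\Omega)\big)\exp(-\Gamma_{k+1}\Omega)+O(\gamma_k-\gamma_{k+1}).\tag{B.1}$$
By (A.6), the first term is $O(\gamma_ks_k)$, and its conditional mean is $O(\gamma_ks_k^4)$.

Now let the step size be constant, with $s_0=O(\sqrt\gamma)$. Burkholder's inequality and (A.4) give
$$\Big\|\max_{k\le j\le l}|W_{j\wedge\tau}-W_{k\wedge\tau}|\Big\|_{L^4}\lesssim\sqrt{(l-k)\gamma^3}+(l-k)\gamma^3.\tag{B.2}$$
By (A.5) with $p=3$, for every fixed small $\rho$,
$$\mathbb P(\tau\le T\gamma^{-3})=O(\gamma).\tag{B.3}$$
Since $W_0=I+O(\sqrt\gamma)$ and $\rho$ is arbitrary, the theorem follows from (A.8), (B.2) and (B.3). ∎

## Appendix C: Detailed Proofs for Section 4

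### C.1 Comparison with the diffusion

For a function $F$ on $G$, let $\partial_TF(R)=\frac d{dt}F(R\exp(tT))|_{t=0}$. Extend $T\otimes T\mapsto\partial_T^2$ linearly to symmetric tensors, with notation $D\mapsto\partial^2_D$. Put
$$\mathcal A_k=\partial_{\omega_k}+\tfrac12\gamma_k^3\partial_D^2.$$
Let $Z_{n,n'}$ be the endpoint of the diffusion on $G$ that starts at $I$ at time $n$ and has generator $\mathcal A_k$ during $[k,k+1]$.

**Lemma C.1.** *Suppose $|y_n|\le\rho$ and $\sum_{k=n}^{n'-1}\gamma_k^3\le T$. Then, with a constant depending on $T$,*
$$\big|\mathbb E_n[F(\hat R_{n'});\,\tau>n']-\mathbb E_ZF(\hat R_nZ_{n,n'})\big|\lesssim\|F\|_{C^4}\,s_n .$$

*Proof.* Normalize $\|F\|_{C^4}=1$, using a bi-invariant metric on $G$. Let $F_k(R)=\mathbb EF(RZ_{k,n'})$. Right translations are isometries, so $\|F_k\|_{C^4}\le1$. Since $F_k=\exp(\mathcal A_k)F_{k+1}$,
$$F_k=F_{k+1}+\mathcal A_kF_{k+1}+O(\gamma_k^4),\qquad\|F_k-F_{k+1}\|_{C^2}=O(\gamma_k^2).$$

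Write $r_k=\gamma_ks_k^5+\gamma_k-\gamma_{k+1}$, and note that $\gamma_k^2s_k^3+\gamma_k^4\lesssim r_k$. By (A.6), $\mathbb E_k[\Delta_k\otimes\Delta_k]=\gamma_k^2Q_L(y_k)+O(r_k)$. Taylor's formula therefore gives, for $k<\tau$,
$$\mathbb E_kF_{k+1}(\hat R_{k+1})-F_k(\hat R_k)=\tfrac12\,\partial^2_{\gamma_k^2Q_L(y_k)-\gamma_k^3D}F_{k+1}(\hat R_k)+O(r_k).\tag{C.1}$$

Let $\tilde Q_k=-\mathcal L^{-1}Q_L$, computed at step size $\gamma_k$. By (A.1) and Lemma A.3,
$$\mathbb E_k\tilde Q_k(y_{k+1})-\tilde Q_k(y_k)=-\gamma_kQ_L(y_k)+\gamma_k^2D+O(\gamma_ks_k^3).$$
Set $c_k=\frac12\gamma_k\partial^2_{\tilde Q_k(y_k)}F_k(\hat R_k)$. In $c_{k+1}-c_k$, the changes of $F_k$ and $\hat R_k$ contribute $O(r_k)$. The changes of $\gamma_k$ and $\tilde Q_k$ contribute $O(\gamma_k-\gamma_{k+1})$, because $\tilde Q$ is analytic in $\gamma$ for fixed $\mu$. The change of $y_k$ cancels the main term of (C.1) in conditional mean.

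Thus the increments of $F_k(\hat R_k)+c_k$ have conditional mean $O(r_k)$. Sum up to $n'\wedge\tau$, and use $c_k=O(\gamma_n)$. The total error is at most a constant times
$$\gamma_n+\mathbb P_n(\tau\le n')+\mathbb E_n\sum_{k=n}^{n'\wedge\tau-1}\gamma_ks_k^5.$$
By (A.5) with $p=3$, the probability is $O(|y_n|^6+\gamma_n)$. By Cauchy–Schwarz and (A.5) with $p=2,3$, the sum is $O(|y_n|^3+\sqrt{\gamma_n})$. ∎

### C.2 Proof of Theorem 4.1

By (A.4), (A.8) and (B.3), restricting to $\{\tau>T\gamma^{-3}\}$ and replacing each $x_{k_j}$ by $\hat R_{k_j}x^*$ costs $O(\sqrt\gamma)$. Order the times, and apply Lemma C.1 to the intervals between them, starting from the last. Each application preserves the $C^4$ bound up to a constant, and costs $O(\sqrt\gamma)$ by (A.4) and (B.3). Finally, $\hat R_0=I+O(\sqrt\gamma)$. This proves (i).

For (ii), the bound (B.2) and Kolmogorov's criterion show that the interpolation of $W_{k\wedge\tau}$ is tight on the time scale $t=k\gamma^3$. If $\gamma^{-3}\omega$ converges, then $\Omega_m/\gamma$ is bounded, so $\exp(\Gamma_k\Omega)$ is uniformly Lipschitz in $t$. By (A.8) and (B.3), $x_{\lfloor t/\gamma^3\rfloor}$ is tight with continuous limit points. Part (i) identifies the limit.

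If $\mu$ is fixed and $\Omega_0=0$, then $\omega$ is analytic in $\gamma$ and is $O(\gamma^3)$. Hence $\gamma^{-3}\omega$ converges. ∎

### C.3 Proof of Theorem 4.2

On $\mathcal E$ the gradients are eventually bounded. Hence $\tilde w_k\to0$, the coordinates are eventually defined, and $y_k\to0$. Moreover, $x_k$ converges if and only if $\hat R_k$ does.

*Convergence.* Suppose $\sum\gamma_k^3<\infty$, and start at any large $n$ with $|y_n|\le\rho$. By (A.5), $\mathbb E_n\sum_{k<\tau}\gamma_ks_k^4<\infty$. This controls both the conditional means and the variances in (B.1), since $\gamma_k^2s_k^2\le\gamma_ks_k^4$. So $W_{k\wedge\tau}$ converges almost surely. On $\mathcal E$ we have $\tau=\infty$ for some starting time $n$. This proves (i), and with it the "if" parts of (ii) and (iii).

*Nonconvergence.* For any uniformly bounded random variables $\vartheta_n$ determined by the run,
$$\limsup\mathbb E_n\vartheta_n\le\limsup\vartheta_n\quad\text{almost surely.}\tag{C.2}$$
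This follows by applying Lévy's upward theorem to $\sup_{j\ge l}\vartheta_j$ and letting $l\to\infty$.

Write $D=\sum_l E_l\otimes E_l$ with $E_l\in\mathfrak g$, and put $K=-\frac12\sum_lE_l^2\succeq0$. Then
$$\mathbb EZ_{n,n'}=\prod_{k=n}^{n'-1}\exp(\omega_k-\gamma_k^3K).$$
We choose $n'=n'(n)$ so that this matrix stays away from $I$.

- If $\Omega\ne0$ and $\sum\gamma_k^2=\infty$, pick $t_0>0$ with $\exp(t_0\Omega)\ne I$. Let $n'$ be minimal with $\Gamma_{n'}-\Gamma_n\ge t_0$. Then $\mathbb EZ_{n,n'}\to\exp(t_0\Omega)$.
- If $D\ne0$ and $\sum\gamma_k^3=\infty$, let $n'$ be minimal with $\sum_{k=n}^{n'-1}\gamma_k^3\ge1$. Then $\det\mathbb EZ_{n,n'}\le\exp(-\operatorname{tr}K)<1$.

Let $\vartheta_n=\|\hat R_{n'}-\hat R_n\|_{\rm F}^2$ if $y_k$ is defined and $|y_k|\le\rho$ throughout $[n,n']$, and let $\vartheta_n=0$ otherwise. By Lemma C.1 and Jensen's inequality, on $\mathcal E$,
$$\liminf\mathbb E_n\vartheta_n\ge\liminf\|\mathbb EZ_{n,n'}-I\|_{\rm F}^2>0.$$
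By (C.2), $\hat R_k$ almost surely fails to converge on $\mathcal E$. This completes (ii) and (iii).

*Limit points.* Let $\varpi$ be a nontrivial irreducible unitary representation of the identity component $G^0$. The $E_l$ generate $\mathfrak g$, so no nonzero vector is annihilated by all $d\varpi(E_l)$. Thus $\sum_ld\varpi(E_l)^2$ is negative definite. Since $d\varpi(\omega_k)$ is skew-Hermitian,
$$\|\mathbb E\varpi(Z_{n,n'})\|\le\exp\Big(-c_\varpi\sum_{k=n}^{n'-1}\gamma_k^3\Big),\qquad c_\varpi>0 .$$

Let $F\ge0$ be a nonzero smooth function supported in a small ball in one component of $G$. By the Peter–Weyl theorem, there are $T,c>0$ such that $\mathbb EF(RZ_{n,n'})\ge c$ for all $R$ in that component whenever $\sum_{k=n}^{n'-1}\gamma_k^3\ge T$. Take the minimal such $n'$.

On $\mathcal E$, the increments of $\hat R_k$ tend to zero, so it eventually stays in one component. If that is the component of the ball, Lemma C.1 and (C.2) give $\limsup F(\hat R_k)\ge c$ almost surely. Taking a countable base of balls proves (iv). ∎

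### C.4 Proof of Proposition 4.3

For $m=0$, the covariance of $e$ is $\Pi=\int_0^\infty\exp(-tH)\Sigma\exp(-tH)\,dt$, which is positive definite on $N$. For a linear functional $\ell$ on $\mathfrak g$, put $M_{ij}=2a_i\ell(C_{ij})/(a_i+a_j)$. Then $\mathbb E\ell(L_0)^2=\operatorname{tr}(M^\top\Pi M\Sigma)$. This vanishes exactly when $\ell$ annihilates every $C_{ij}$, which proves the first claim.

Now suppose all $C_{ij}$ vanish. Then $\mathfrak gx\subset N^\perp$ for every $x\in N$. Equality holds at $x^*\in N$. Full rank is the nonvanishing of a polynomial, so equality holds on a dense subset of $N$. By (2.1) and continuity, $g(\cdot,\xi)$ maps $N$ into $N$. By symmetry, it maps each $RN$ into itself.

Every $x_0$ lies in some $RN$: take $R$ maximizing $\langle x_0,Rx^*\rangle$. The run then stays in $RN$. Wherever $RN$ meets the orbit, the tangent space of the orbit is $(RN)^\perp$. The intersection is therefore discrete and compact, hence finite. ∎

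## Appendix D: Proof of Corollary 5.1

Write $V=\binom{I+M}{Y}$. Split $X$ and $\Lambda=\mathbb EXX^\top$ into top and bottom blocks, marked $\parallel$ and $\perp$. For $g(V,X)=-(I-VV^\top)XX^\top V$, property (P1), smoothness and triviality of the stabilizer are immediate. We compute
$$H(M,Y)=\big((M+M^\top)\Lambda_\parallel,\ Y\Lambda_\parallel-\Lambda_\perp Y\big),\qquad\zeta=(0,\,-X_\perp X_\parallel^\top).$$

The kernel of $H$ consists of skew $M$ with $Y=0$. Its range consists of pairs $(S\Lambda_\parallel,Y)$ with $S$ symmetric. On the range, $H$ is diagonalizable with eigenvalues $\lambda_i+\lambda_j$ and $\lambda_i-\lambda_\alpha$. So (P2) holds. Since $T\in\mathfrak{so}(r)$ sends $V^*$ to $(-T,0)$,
$$\theta(M,Y)_{ij}=-\frac{\lambda_iM_{ij}-\lambda_jM_{ji}}{\lambda_i+\lambda_j}.$$
We abbreviate this as $\theta(M)$.

Let $N_0=\{M=0\}$. At $V=\binom IY$, the top block of $g$ is $Y^\top X_\perp X_\parallel^\top+Y^\top X_\perp X_\perp^\top Y$, with mean $Y^\top\Lambda_\perp Y$. Since $\theta(Y^\top Y\Lambda_\parallel)=0$, property (P3) holds with $C(Y,Y')=\theta(Y^\top Y')$.

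The matrix units $E_{\alpha i}$ form an eigenbasis of $N_0$, with eigenvalues $\lambda_i-\lambda_\alpha$. Also, $C(E_{\alpha i},E_{\alpha' j})$ equals $\theta(E_{ij})$ if $\alpha=\alpha'$, and is zero otherwise. Thus (3.1) gives $\Omega_0=\theta(M)$ with
$$M_{ij}=\sum_\alpha\frac{(\lambda_j-\lambda_\alpha)c_{\alpha ij}}{\lambda_i+\lambda_j-2\lambda_\alpha}.$$
This is (5.2).

Now let $X$ be sign-symmetric. For a diagonal sign matrix $S$, the map $V\mapsto SVS_\parallel$ satisfies the last hypothesis of Lemma A.2. Hence $S_\parallel\omega S_\parallel=\omega$ for all such $S$. Since $\omega$ is skew, it vanishes.

The noise covariance is diagonal in the basis $(E_{\alpha i})$, with entries $c_{\alpha ii}$. The antisymmetric part of $C$ is $\frac12(Y'^\top Y-Y^\top Y')$. So (4.4) at $m=0$ gives
$$D_0=\sum_{i<j}\Big(\frac12\sum_\alpha\frac{c_{\alpha ii}c_{\alpha jj}}{\lambda_i+\lambda_j-2\lambda_\alpha}\Big)(E_{ij}-E_{ji})^{\otimes2},$$
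which is (5.3).

Finally, let $f=\frac12|X-VV^\top X|^2$. Its gradient is the field above plus $XX^\top V(V^\top V-I)$. The noise $\zeta$ and the bottom block of $H$ are unchanged. The top block of $H$ becomes $(M+M^\top)\Lambda_\parallel+\Lambda_\parallel(M+M^\top)$. Hence Assumption 2.1 holds, and on $N_0$ the form (2.2) equals $\frac12(Y'^\top Y-Y^\top Y')$. The same sign symmetry gives $\omega=0$, and (4.4) gives the stated denominators. ∎
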